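# Sharp Contraction Inequalities for the Branch–Trunk Product in Deep Operator Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A DeepONet multiplies the outputs of two neural nets. The size-independent Rademacher bounds of Gopalani, Karmakar, Kumar and Mukherjee rest on a contraction lemma that removes one activation from each factor of this product. That lemma covers the absolute value, but not ReLU or tanh. In this work we determine the cost of this step for every pair of nonzero Lipschitz activations vanishing at the origin. Firstly, on $m$ samples the optimal factor has order $\log m/\log\log m$, unless both activations are linear or both are multiples of the absolute value. Secondly, when the branch and trunk inputs are independent, the factor falls to $O(\log\log m/\log\log\log m)$, and ReLU attains this order. We also obtain the sharp order of the constant in the Ledoux–Talagrand contraction principle when the coefficients lie in a normed space.

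## 1 Introduction

Operator learning seeks to solve a whole family of differential equations with one trained model. A standard model for this task is the DeepONet (Lu et al., 2021). Its branch net reads a discretized forcing function $x$, its trunk net reads a query point $y$, and its prediction is the inner product of their outputs.

The generalization bounds of Lanthaler et al. (2022) for DeepONets depend on the number of parameters. Gopalani et al. (2024) removed the explicit dependence on width by peeling layers off the two nets simultaneously. Their peeling uses a contraction lemma for products of function classes, under a hypothesis that the usual activations violate. We ask what remains true without that hypothesis:

> *By how much can applying an activation to each factor increase the Rademacher complexity of a product of two function classes?*

**Motivations for Understanding Product Contraction.** For a single class, a 1-Lipschitz activation never increases Rademacher complexity. This fact underlies layerwise bounds for ordinary nets, such as those of Golowich et al. (2018). One can reduce a product to two single classes by bounding each factor by its supremum. But this discards the interaction between the factors: two very rich classes can have a very small product. A product contraction inequality retains that interaction.

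### 1.1 Overview of the Question & Our Main Results

Let $p_j(x)$ and $q_l(y)$ be the pre-activations of the last hidden layers of the branch and the trunk. With activations $\phi,\psi$ and output matrices $B,T$, the DeepONet computes
$$
(x,y)\mapsto\sum_{j,l}(B^\top T)_{jl}\,\phi(p_j(x))\,\psi(q_l(y)).\tag{1}
$$
Suppose the pre-activations range over classes $P$ and $Q$. The inequality needed to remove the activations is
$$
\mathcal R_m\big((\phi\circ P)\cdot(\psi\circ Q)\big)\le L\,\mathcal R_m(P\cdot Q),\tag{2}
$$
where $\mathcal R_m$ denotes Rademacher complexity. Gopalani et al. prove (2) under the hypothesis
$$
|\phi(a)\psi(b)-\phi(a')\psi(b')|\le L\,|ab-a'b'|.\tag{3}
$$

ReLU violates (3) at the pairs $(1,1)$ and $(-1,-1)$. This does not disprove (2), because classes that produce these two pairs also produce the mixed pair $(1,-1)$, whose product is different. The issue is whether mixed pairs always add enough complexity to the right side of (2). We show that they nearly do.

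**Theorem (Informal Statement of Theorem 4.1 and Corollary 4.2).** *Let $\phi,\psi$ be nonzero Lipschitz functions vanishing at $0$. If both are linear, or both are multiples of $|\cdot|$, the best $L$ in (2) is independent of $m$. In every other case it is*
$$
\Theta\Big(\frac{\log m}{\log\log m}\Big).
$$

In operator learning it is natural to draw the query point independently of the forcing function. This changes the answer.

**Theorem (Informal Statement of Theorem 4.3).** *If the branch and trunk inputs are independent, then (2) holds for all such activations with*
$$
L=O\Big(\frac{\log\log m}{\log\log\log m}\Big).
$$
*This order is optimal for ReLU and leaky ReLU.*

**Choosing the Activation.** Among these activations, the two cases covered by (3) are the only ones for which (2) holds with a constant. All the others, including ReLU, tanh and GELU, have the same worst-case order of loss.

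**Size Independence.** The upper bounds hold for arbitrary $P$ and $Q$. The factors do not depend on width, depth, input dimension or the magnitude of the pre-activations.

## 2 Related Works

The scalar contraction principle is due to Ledoux and Talagrand (1991). The vector contraction inequality of Maurer (2016) bounds the left side of (2) by a multiple of $\|Q\|_\infty\mathcal R_m(P)+\|P\|_\infty\mathcal R_m(Q)$. Bounds of this kind are used for dual encoders by Zhao and Li (2026) and for products of ReLU units by Bach (2026). Mendelson (2016) and Bednorz (2016) bound product processes through chaining functionals of the two factors. These results do not compare the activated product with $P\cdot Q$ itself.

Bednorz and Martynek (2018) compare two Bernoulli processes under a domination of increments. Such a hypothesis fails here, since an increment of $pq$ can vanish while that of $\phi(p)\psi(q)$ does not.

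Our upper bounds use the theorem of Bednorz and Latała (2014). Chaining over increments that are themselves suprema is an idea found in Maurer (2014), and Chu and Raginsky (2023) combined it with that theorem. Our Proposition 6.5 has the form of the Gaussian inequality of Chevet (1978). Its proof replaces one summand at a time, as in Lindeberg's method and the usual proofs of contraction.

### 2.1 Comparison to Gopalani et al. (2024)

Their Lemma 6.1 corresponds to case (b) of our Theorem 4.1. For ReLU, their appendix rewrites the activation through shifted absolute values on bounded data, which introduces additive terms in $\mathcal R_m(P)$ and $\mathcal R_m(Q)$. Our inequalities have no additive terms. We know of no earlier upper or lower bound on the best $L$ in (2) when (3) fails.

**Notation.** We write $[n]=\{1,\dots,n\}$. Products, absolute values and inequalities of vectors are coordinatewise. The vectors $\epsilon$ and $\gamma$ have independent uniform signs and independent standard Gaussian entries, respectively. The letters $C,c$ denote positive universal constants that may change from line to line, and $c_G>0$ depends only on $G$. For $x\ge0$ put
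$$
\Lambda(x)=\frac{\log(x+16)}{\log\log(x+16)}.
$$
This function is increasing and at least $1$. Replacing $x$ by a fixed positive power or multiple of $x$ changes it by a bounded factor.

## 3 The Mathematical Setup

Function classes are finite nonempty sets of bounded measurable functions. All upper bounds extend to infinite classes by taking suprema over finite subclasses.

**Definition 1 (Rademacher Complexity).** For finite $T\subset\mathbb R^m$, let $\operatorname{Rad}(T)=\mathbb E\max_{t\in T}\langle\epsilon,t\rangle$. For a class $\mathcal F$ and a sample $z=(z_1,\dots,z_m)$, let
$$
\operatorname{Rad}_z(\mathcal F)=\operatorname{Rad}\{(f(z_i))_{i\le m}:f\in\mathcal F\}.
$$
For an i.i.d. sample $Z$ of size $m$, let $\operatorname{Rad}_m(\mathcal F)=\mathbb E\operatorname{Rad}_Z(\mathcal F)$ and $\mathcal R_m=\operatorname{Rad}_m/m$.

The functional $\operatorname{Rad}$ is nonnegative, invariant under translation and negation, and additive under Minkowski sums. Deleting coordinates does not increase it.

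It costs nothing to replace $\phi(a)\psi(b)$ by a general function of two variables.

**Definition 2 (Gates).** A *gate* is a Borel function $G:\mathbb R^2\to\mathbb R$ that is bounded on bounded sets. Let $\kappa(G)$ be the least $\kappa$ such that, for all real $a,a',b,b'$,
$$
|G(a,b)-G(a',b)|\le\kappa|a-a'||b|,\qquad |G(a,b)-G(a,b')|\le\kappa|a||b-b'|.
$$
We call $G$ *normalized* if $\kappa(G)\le1$ and $G(0,0)=0$. A normalized gate satisfies $|G(a,b)|\le|ab|$.

For classes $P$ on $\mathcal X$ and $Q$ on $\mathcal Y$, let $G(P,Q)$ consist of the functions $(x,y)\mapsto G(p(x),q(y))$ with $p\in P$ and $q\in Q$. When $G(a,b)=ab$ we write $PQ$. We use the same notation coordinatewise for sets of vectors.

**Definition 3 (Contraction Factors).** Let $\widehat L_m(G)$ be the least $L$ such that
$$
\operatorname{Rad}_z(G(P,Q))\le L\operatorname{Rad}_z(PQ)
$$
for all $P,Q$ and all samples $z$ of size $m$. Define $L_m(G)$ in the same way using $\operatorname{Rad}_m$ and all laws on $\mathcal X\times\mathcal Y$. Define $L_m^\perp(G)$ using only product laws. Here and in Definition 2, the value is $\infty$ if no finite constant works.

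We use four known results. The first three are stated in Bednorz and Latała (2014), whose numbering we give.

**Fact 1 (Talagrand's contraction; Theorem 2.2 and Remark 2.3).** If each $\varphi_i:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\operatorname{Rad}\{(\varphi_i(t_i))_i:t\in T\}\le L\operatorname{Rad}(T)$.

**Fact 2 (Bednorz–Latała and majorizing measure theorems; Theorem 1.1 and equation (1)).** Let $(t_\theta)_{\theta\in\Theta}$ be a finite family in $\mathbb R^m$ with $\operatorname{Rad}\{t_\theta\}\le E$. One can write $t_\theta=t'_\theta+t''_\theta$ with $\|t'_\theta\|_1\le CE$, and find successively finer partitions $\mathcal A_n$ of $\Theta$ with $\mathcal A_0=\{\Theta\}$ and $|\mathcal A_n|\le2^{2^n}$, such that
$$
\sum_{n\ge0}2^{n/2}\Delta(A_n(\theta))\le CE\quad\text{for every }\theta.
$$
Here $A_n(\theta)$ is the cell containing $\theta$, and $\Delta(A)$ is the Euclidean diameter of $\{t''_\theta:\theta\in A\}$.

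**Fact 3 (Talagrand's concentration; Theorem 2.5).** If $S=\max_{t\in T}\langle\epsilon,t\rangle$ and $\|t\|_2\le\sigma$ on $T$, then $\Pr(S\ge\mathbb ES+u)\le2e^{-cu^2/\sigma^2}$ for $u>0$.

**Fact 4 (Control by two points; Talagrand, 1995, Theorem 3.1.1).** Let $Z$ have i.i.d. coordinates in a finite set $\Omega$, and let $A\subset\Omega^m$ have positive probability. Put
$$
d_A(z)=\min_{z',z''\in A}\#\{i:z_i\notin\{z'_i,z''_i\}\}.
$$
Then $\mathbb E\,2^{d_A(Z)}\le\Pr(Z\in A)^{-2}$.

## 4 Results

### 4.1 First Main Result: The Contraction Factor of Every Gate

**Theorem 4.1.** *Every gate $G$ falls into exactly one of the following cases, and the conclusion holds for all $m\ge1$.*

*(a) If $\kappa(G)=\infty$, then $L_m^\perp(G)=L_m(G)=\widehat L_m(G)=\infty$.*

*(b) If $\kappa(G)<\infty$ and $G(a,b)$ is a function of $ab$, then all three factors equal $\kappa(G)$.*

*(c) If $\kappa(G)<\infty$ and $G(a,b)$ is not a function of $ab$, then*
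$$
c_G\,\Lambda(m)\le L_m(G)\le\widehat L_m(G)\le C\,\kappa(G)\,\Lambda(m).
$$

**Corollary 4.2 (Activations).** *Let $\phi,\psi$ be Lipschitz functions that vanish at $0$ and are not identically zero. The gate $\phi(a)\psi(b)$ has $\kappa\le\operatorname{Lip}(\phi)\operatorname{Lip}(\psi)$. It is in case (b) if both functions are linear or both are multiples of $|\cdot|$. Otherwise it is in case (c).*

### 4.2 Second Main Result: Independent Branch and Trunk Inputs

Call $G$ *balanced* if $G(\lambda a,b/\lambda)=G(a,b)$ for all $\lambda>0$. Any two positively homogeneous activations give a balanced gate.

**Theorem 4.3.** *Let $\kappa(G)<\infty$. For all $m\ge1$,*
$$
L_m^\perp(G)\le C\,\kappa(G)\,\Lambda(\log m).
$$
*If $G$ is balanced and is not a function of $ab$, then also $L_m^\perp(G)\ge c_G\,\Lambda(\log m)$.*

### 4.3 Consequences for DeepONets and for Normed Spaces

Fix $\mathcal C>0$ and classes $P,Q$ with $0\in P$. These may consist of nets of any depths, with or without biases. Let $\mathcal N_{\phi,\psi}$ be the class of all DeepONets (1), of any widths, with $p_j\in P$, $q_l\in Q$ and $\sum_{j,l}|(B^\top T)_{jl}|\le\mathcal C$. This is the outer-layer constraint of Gopalani et al. when the rows of the last hidden layers are normalized.

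**Corollary 4.4 (DeepONets).** *If $\phi,\psi$ are 1-Lipschitz and vanish at $0$, then*
$$
\mathcal R_m(\mathcal N_{\phi,\psi})\le C\,\Lambda(m)\,\mathcal R_m(\mathcal N_{\mathrm{id},\mathrm{id}}).
$$
*For independent inputs, $\Lambda(m)$ can be replaced by $\Lambda(\log m)$. For ReLU, both orders are attained on suitable input laws by nets with one hidden layer whose rows range over the unit $\ell_1$ ball.*

**Corollary 4.5 (Vector Coefficients).** *Let $\phi$ be Lipschitz and not linear, with $\phi(0)=0$. Consider the least $L$ such that*
$$
\mathbb E\max_{t\in T}\Big\|\sum_{i=1}^m\epsilon_i\phi(t_i)v_i\Big\|\le L\,\mathbb E\max_{t\in T}\Big\|\sum_{i=1}^m\epsilon_it_iv_i\Big\|
$$
*for all finite $T\subset\mathbb R^m$ and all vectors $v_i$ in any real normed space. It has order $\Lambda(m)$, with constants depending only on $\phi$.*

The theorems are proved in Section 6 and the corollaries in Appendix F.

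## 5 Discussion

The lower bounds are asymptotic, and their examples need very large samples. They rule out a constant in the comparison (2). They do not rule out logarithm-free bounds for particular norm-constrained classes, which may be obtained by other comparisons. Our upper bounds concern one layer of activations, and applying them repeatedly multiplies the factors.

Two cases remain undecided here. The lower bound in Theorem 4.3 uses homogeneity, so $L_m^\perp$ could be bounded for tanh. Also, training sets often contain many query points for each forcing function. The bound on $\widehat L_m$ applies to such samples, but we have not determined their optimal factor.

## 6 Methods

**Outline of the Proof Techniques.** The upper bound in Theorem 4.1 has two steps. **(a)** Wherever $pq$ is close to a fixed product $p_0q_0$, the value $G(p,q)$ can be approximately recovered from the mixed products $pq_0$ and $p_0q$. Both belong to $PQ$. **(b)** We change the anchor $(p_0,q_0)$ along a chain of partitions, and only $O(\Lambda(m))$ changes are needed. The lower bound uses a class with $K$ levels, all of which contribute to $G(p,q)$, while essentially only one contributes to any given $pq$.

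For independent inputs, only the distributions of $|p_0|$ and $|q_0|$ matter. After rounding, there are $\exp(O(\log^2m))$ such distributions, which makes the chain much shorter.

If $0<\kappa(G)<\infty$, we may replace $G$ by $(G-G(0,0))/\kappa(G)$. In the following lemmas and propositions, $G$ is normalized. Their proofs are in Appendices A–E.

**Lemma 6.1 (Recovery from Mixed Products).** *For every $(a_0,b_0)\in\mathbb R^2$ there are 3-Lipschitz functions $f,g:\mathbb R\to\mathbb R$ such that, for all $a,b$,*
$$
|G(a,b)-f(ab_0)-g(a_0b)|\le4|ab-a_0b_0|.\tag{4}
$$
*Consequently,*
$$
|G(a,b)-G(a_0,b_0)|\le4\big(|ab-a_0b_0|+|b_0||a-a_0|+|a_0||b-b_0|\big).\tag{5}
$$

For $\Theta\subset P\times Q$, write $G(\Theta)=\{G(p,q):(p,q)\in\Theta\}$.

**Proposition 6.2 (Cost of a Union).** *Let $P,Q\subset\mathbb R^m$ be finite, and let $\Theta$ be the union of at most $2^k$ nonempty sets $\Theta_l\subset P\times Q$. Then*
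$$
\operatorname{Rad}(G(\Theta))\le\max_l\operatorname{Rad}(G(\Theta_l))+C\Lambda(k)\operatorname{Rad}(PQ).
$$

**Proposition 6.3 (An Extremal Pair of Classes).** *Suppose $a_+b_+=a_-b_-$ and $\delta=G(a_+,b_+)-G(a_-,b_-)>0$. Put $H=\max(|a_+|,|a_-|)\max(|b_+|,|b_-|)$. For every integer $K\ge2$ and $n=(2K^4)^{2K}$, there are $P\subset\{0,a_+,a_-\}^n$ and $Q\subset\{0,b_+,b_-\}^n$ such that*
$$
\mathbb E\max_{p,q}|\langle\gamma,pq\rangle|\le CH\sqrt n,\qquad \operatorname{Rad}(G(P,Q))\ge\tfrac14\delta K\sqrt n.
$$

**Lemma 6.4 (Passing to Random Samples).** *Let $Z_1,\dots,Z_m$ be i.i.d., and let $\omega_1,\dots,\omega_n$ be distinct points, each of probability $\lambda/m$, where $\lambda\ge n$. Put $\xi_j=\sum_i\epsilon_i\mathbf 1\{Z_i=\omega_j\}$. For finite $T\subset\mathbb R^n$,*
$$
\tfrac12\sqrt\lambda\operatorname{Rad}(T)\le\mathbb E\max_{t\in T}\langle\xi,t\rangle\le\sqrt{\pi\lambda}\;\mathbb E\max_{t\in T}\langle\gamma,t\rangle.
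$$

**Proposition 6.5 (Contraction under Stochastic Domination).** *Let $X,Y$ be independent. Suppose bounded nonnegative variables $U$ and $V$ stochastically dominate every $|p(X)|$ and every $|q(Y)|$, respectively. Then*
$$
\operatorname{Rad}_m(G(P,Q))\le24\Big(\operatorname{Rad}_m(PQ)+\mathbb E\max_{p}\sum_{i=1}^m\epsilon_iV_ip(X_i)+\mathbb E\max_q\sum_{i=1}^m\epsilon_iU_iq(Y_i)\Big),
$$
*where the $X_i,Y_i,U_i,V_i$ are mutually independent copies of $X,Y,U,V$.*

### Proof of Theorem 4.1

Take $P=\{a,a'\}$ and $Q=\{b\}$ to consist of constant functions. A class of two constants $u,v$ has $\operatorname{Rad}_m=\frac12|u-v|\,\mathbb E|\sum_i\epsilon_i|$. This choice and the symmetric one give
$$
\kappa(G)\le L_m^\perp(G)\le L_m(G)\le\widehat L_m(G),\tag{6}
$$
which proves (a). If $G(a,b)=g(ab)$, then $g=G(\cdot,1)$ is $\kappa(G)$-Lipschitz. So Fact 1 and (6) prove (b).

For (c), normalize $G$ and fix a sample. For each of the $2^m$ sign vectors, choose a pair maximizing $\langle\epsilon,G(p,q)\rangle$. The set $\Theta$ of chosen pairs satisfies $\operatorname{Rad}(G(\Theta))=\operatorname{Rad}(G(P,Q))$. It is a union of at most $2^m$ singletons, each of complexity zero. Proposition 6.2 gives $\widehat L_m(G)\le C\Lambda(m)$.

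For the lower bound, (6) lets us assume that $m$ is large. Since $G$ is not a function of $ab$, Proposition 6.3 applies. Take the largest $K$ with $n=(2K^4)^{2K}\le\sqrt m$, so that $K\ge c\Lambda(m)$. Regard $P,Q$ as classes on $[n]$, and let $X=Y$ be uniform. Lemma 6.4 with $\lambda=m/n$ gives
$$
\operatorname{Rad}_m(PQ\cup-PQ)\le CH\sqrt m,\qquad\operatorname{Rad}_m(G(P,Q))\ge\tfrac18\delta K\sqrt m.\tag{7}
$$
Thus $L_m(G)\ge c_G\Lambda(m)$. ∎

### Proof of Theorem 4.3

A gate with $\kappa(G)=0$ is constant, so we may assume that $G$ is normalized. The case $m=1$ follows from Theorem 4.1 and (6). Let $m\ge2$ and $M=m^3$.

**Step 1: Reduction to uniform inputs on $[M]$.** Suppose the upper bound is known when $X,Y$ are independent and uniform on $[M]$. For general laws $\mu,\nu$, draw independent pools $X'_1,\dots,X'_M\sim\mu$ and $Y'_1,\dots,Y'_M\sim\nu$. Put $Z'_i=(X'_{I_i},Y'_{J_i})$ for $i\le m$, with independent uniform indices. Conditioning on the pools gives
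$$
\mathbb E\operatorname{Rad}_{Z'}(G(P,Q))\le C\Lambda(\log m)\,\mathbb E\operatorname{Rad}_{Z'}(PQ).
$$

With probability at least $1-1/m$, the $I_i$ are distinct and the $J_i$ are distinct. Given such indices, $Z'$ is an i.i.d. sample from $\mu\otimes\nu$. So the left side is at least $\frac12\operatorname{Rad}_m(G(P,Q))$.

Given arbitrary indices, each $Z'_i$ still has law $\mu\otimes\nu$. The conditional mean of $\operatorname{Rad}_{Z'}(PQ)$ is therefore at most $m\operatorname{Rad}_1(PQ)\le m\operatorname{Rad}_m(PQ)$. Hence $\mathbb E\operatorname{Rad}_{Z'}(PQ)\le2\operatorname{Rad}_m(PQ)$, and the general upper bound follows.

Now let the inputs be uniform on $[M]$, and put $E=\operatorname{Rad}_m(PQ)$. We may assume $E>0$, since otherwise Theorem 4.1 gives the claim. The complexity of $PQ$ on a single point has average at most $E$, so it never exceeds $M^2E$. With $\ell=\lceil\log_2(mM^2)\rceil$, every sample $z$ of size $m$ therefore satisfies
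$$
\operatorname{Rad}_z(PQ)\le2^\ell E,\qquad\operatorname{Rad}_z(G(P,Q))\le C2^\ell E.\tag{8}
$$
For the second bound, apply Theorem 4.1 at each point and sum.

**Step 2: Grouping by distribution.** Let $\bar q=\max_{q,y}|q(y)|$. Round $|q(y)|$ up to the nearest member $\hat q(y)$ of $\{2^{-j}\bar q:0\le j\le\ell\}$. Then
$$
|q|\le\hat q\le2|q|+2^{-\ell}\bar q.
$$
For any fixed $q$, Fact 1 and symmetry of the signs give
$$
\mathbb E\max_p\sum_i\epsilon_i\hat q(Y_i)p(X_i)\le2E+2^{-\ell}\,\mathbb E\max_p\sum_i\epsilon_i\bar q\,p(X_i)\le3E.\tag{9}
$$
The last inequality uses (8) on the sample $((X_i,y^*))_i$, where $y^*$ is a point at which $\bar q$ is attained. Define $\hat p$ in the same way. It satisfies the symmetric bound.

Partition $P\times Q$ according to the laws of $\hat p(X)$ and $\hat q(Y)$. Each law is determined by $\ell+1$ counts in $\{0,\dots,M\}$. So there are at most $2^k$ cells $\Theta_l$, for an integer $k\le C\log^2m$.

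Each cell is a Cartesian product. Apply Proposition 6.5 to it, taking $U$ and $V$ to have its two common laws. By (9),
$$
\operatorname{Rad}_m(G(\Theta_l))\le24(E+3E+3E)=168E.
$$

**Step 3: Controlling all cells at once.** Put $f_l(z)=\operatorname{Rad}_z(G(\Theta_l))$ and $A_l=\{z:f_l(z)\le336E\}$. Markov's inequality gives $\Pr(Z\in A_l)\ge1/2$. Let $s=k+\ell+2$. By Fact 4 and a union bound, with probability at least $1-2^{-\ell}$ we have $d_{A_l}(Z)\le s$ for every $l$.

On this event, for each $l$, the coordinates split into three sets. On each of the first two, $Z$ agrees with a member of $A_l$. The third has at most $s$ elements, and we apply Theorem 4.1 to it. Thus
$$
\max_lf_l(Z)\le672E+C\Lambda(s)\operatorname{Rad}_Z(PQ).
$$
By (8), the complementary event contributes at most $CE$ to the mean. So $\mathbb E\max_lf_l(Z)\le C\Lambda(s)E$. Applying Proposition 6.2 to each sample and averaging gives
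$$
\operatorname{Rad}_m(G(P,Q))\le C\big(\Lambda(s)+\Lambda(k)\big)E\le C\Lambda(\log m)E.
$$

**Step 4: The lower bound.** By (6), we may assume that $m$ is large. Take $P,Q$ from Proposition 6.3, with the largest $K$ for which $n\le\sqrt{\log m}$. Then $K\ge c\Lambda(\log m)$. We choose independent inputs for which only the pairs with $X=Y$ matter.

Put $S=n^3$, and define laws on $\{0,1,\dots,n\}$ by
$$
\mu(j)=S^{-4j},\qquad\nu(l)=\frac nmS^{4l}\qquad(j,l\in[n]),
$$
with the remaining mass at $0$. This is possible because $2n^{12n+1}\le m$ for large $m$. Form classes $\tilde P,\tilde Q$ by setting
$$
\tilde p(j)=S^{3j}p_j,\qquad\tilde q(l)=S^{-3l}q_l,\qquad\tilde p(0)=\tilde q(0)=0.
$$

Let $\xi_{jl}=\sum_i\epsilon_i\mathbf 1\{X_i=j,Y_i=l\}$. The expected number of visits to $(j,l)$ is $\lambda_{jl}=nS^{4(l-j)}$, and $\mathbb E|\xi_{jl}|\le\min(\lambda_{jl},\sqrt{\lambda_{jl}})$. At $(j,l)$, both $|\tilde p\tilde q|$ and $|G(\tilde p,\tilde q)|$ are at most $HS^{3(j-l)}$. Hence the points with $j\ne l$ change either expected maximum by at most
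$$
H\sum_{j\ne l}S^{3(j-l)}\min(\lambda_{jl},\sqrt{\lambda_{jl}})\le H\sum_{j\ne l}nS^{-|j-l|}\le H.
$$

At $(j,j)$ the product is $p_jq_j$. Since $G$ is balanced, its value there is $G(p_j,q_j)$. Lemma 6.4 with $\lambda=n$ now yields
$$
\operatorname{Rad}_m(\tilde P\tilde Q\cup-\tilde P\tilde Q)\le CHn,\qquad\operatorname{Rad}_m(G(\tilde P,\tilde Q))\ge\tfrac18\delta Kn-H.\tag{10}
$$
For large $m$, the ratio is at least $c_GK$. ∎

# Appendix

## A Proof of Lemma 6.1

Put $w=a_0b_0$. If $w=0$, take $f=g=0$. Otherwise $\tilde G(r,s)=G(a_0r,b_0s)/w$ is a normalized gate. For $|r|,|r'|\ge1$,
$$
|\tilde G(r,1/r)-\tilde G(r',1/r')|\le\frac{|r-r'|}{|r|}+|r'|\Big|\frac1r-\frac1{r'}\Big|\le2|r-r'|.
$$
The same estimate holds with the two arguments exchanged.

Define $f_1(r)=\tilde G(r,1/r)$ for $|r|\ge1$, and interpolate affinely on $[-1,1]$. Then $|f_1|\le1$, and $f_1$ is 2-Lipschitz on $\mathbb R$ and 1-Lipschitz on $[-1,1]$. Define
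$$
f_2(s)=\begin{cases}\tilde G(1/s,s)-f_1(1/s),&|s|\ge1,\\0,&|s|\le1.\end{cases}
$$
The two formulas agree at $s=\pm1$, and $f_2$ is 3-Lipschitz. The error $D(r,s)=\tilde G(r,s)-f_1(r)-f_2(s)$ vanishes when $rs=1$. Elsewhere there are four cases.

- If $|r|\ge1$, comparison with $(r,1/r)$ gives $|D|\le(|r|+3)|s-1/r|\le4|rs-1|$.
- If $|s|\ge1$, comparison with $(1/s,s)$ gives $|D|\le(|s|+2)|r-1/s|\le3|rs-1|$.
- If $|r|,|s|<1$ and $rs\le0$, then $|D|\le|rs|+1=|rs-1|$.
- If $|r|,|s|<1$ and $rs>0$, let $e$ be their common sign. Comparison with $(e,e)$ gives $|D|\le2|r-e|+|s-e|\le3(1-rs)$.

Taking $f(u)=wf_1(u/w)$ and $g(u)=wf_2(u/w)$ proves (4). Evaluating (4) at $(a_0,b_0)$ gives $G(a_0,b_0)=f(w)+g(w)$, and (5) follows. ∎

## B Proof of Proposition 6.2

We may assume that the $\Theta_l$ are disjoint and that $k\ge16$. Put $E=\operatorname{Rad}(PQ)$ and $\rho=\max_l\operatorname{Rad}(G(\Theta_l))$. For $\theta=(p,q)$, write $t_\theta=pq$ and $G_\theta=G(p,q)$.

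**Anchored approximations.** For $\alpha=(p^0,q^0)\in\Theta$, apply Lemma 6.1 in each coordinate to define
$$
F^\alpha_\theta=\big(f_i(p_iq^0_i)+g_i(p^0_iq_i)\big)_{i\le m}.
$$
The sets $Pq^0$ and $p^0Q$ lie in $PQ$. So (4) and Fact 1 give
$$
|G_\theta-F^\alpha_\theta|\le4|t_\theta-t_\alpha|,\qquad\operatorname{Rad}\{F^\alpha_\theta:\theta\in\Theta\}\le6E.\tag{11}
$$
In particular, $F^\theta_\theta=G_\theta$.

**A sparse chain.** Apply Fact 2 to $(t_\theta)_{\theta\in\Theta}$. Set $h=\lceil\log_2\log_2k\rceil$ and $J=\lceil(\log_2k)/h\rceil$. For $0\le j\le J$, let $\mathcal B_j=\mathcal A_{jh}$. Let $\mathcal B_{J+1}$ be the common refinement of $\mathcal B_J$ and $\{\Theta_l\}$. Since $k\le2^{Jh}$, we have $|\mathcal B_j|\le2^{2^{jh}}$ for all $j\le J+1$.

For $j\le J$, choose a representative of each cell of $\mathcal B_j$, and let $\pi_j\theta$ be the representative of the cell containing $\theta$. Put $\pi_{J+1}\theta=\theta$. Then
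$$
G_\theta=F^{\pi_0\theta}_\theta+\sum_{j=0}^JD^j_\theta,\qquad D^j_\theta=F^{\pi_{j+1}\theta}_\theta-F^{\pi_j\theta}_\theta.
$$

Write $\Delta_j(\theta)=\Delta(A_{jh}(\theta))$. The three points $\theta,\pi_j\theta,\pi_{j+1}\theta$ lie in one cell of $\mathcal B_j$, and (11) gives
$$
|D^j_\theta|\le4|t_\theta-t_{\pi_j\theta}|+4|t_\theta-t_{\pi_{j+1}\theta}|.
$$
Split each $t$ on the right as $t'+t''$. Truncate $D^j_\theta$ coordinatewise at the level given by the $t''$ terms. This yields $D^j_\theta=u^j_\theta+v^j_\theta$ with
$$
\|u^j_\theta\|_1\le CE,\qquad\|v^j_\theta\|_2\le8\Delta_j(\theta).
$$

**Bounding the links.** For $A\in\mathcal B_{j+1}$, let $S_{j,A}=\max_{\theta\in A}\langle\epsilon,v^j_\theta\rangle$. If $j<J$, both anchors are constant on $A$, so $\operatorname{Rad}\{D^j_\theta:\theta\in A\}\le12E$ by (11). If $j=J$, the cell $A$ lies in some $\Theta_l$, so this complexity is at most $\rho+6E$. Therefore
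$$
\mathbb ES_{j,A}\le\beta_j:=CE+\rho\,\mathbf 1\{j=J\}.
$$

The function $\Delta_j$ has a constant value $\Delta_{j,A}$ on $A$. Define
$$
W=\max_{0\le j\le J}\ \max_{A\in\mathcal B_{j+1}}\frac{(S_{j,A}-\beta_j)_+}{2^{(j+1)h/2}\Delta_{j,A}}.
$$
A zero denominator forces $S_{j,A}=0$, and we read that ratio as $0$. For $u>0$, Fact 3 gives
$$
\Pr(W>u)\le2\sum_{j=0}^J\big(2e^{-cu^2}\big)^{2^{(j+1)h}}.
$$
The exponents are distinct positive integers, so $\mathbb EW\le C$.

For every $\theta$, we now have
$$
\langle\epsilon,G_\theta\rangle\le\langle\epsilon,F^{\pi_0\theta}_\theta\rangle+\rho+C(J+1)E+2^{h/2}W\sum_{j=0}^J2^{jh/2}\Delta_j(\theta).
$$
The last sum is at most $CE$ by Fact 2, and $\pi_0$ is constant. Maximizing and taking expectations gives
$$
\operatorname{Rad}(G(\Theta))\le\rho+C(J+1+2^{h/2})E.
$$
Finally, $J+1\le C\Lambda(k)$ and $2^{h/2}\le\sqrt{2\log_2k}\le C\Lambda(k)$. ∎

## C Proof of Proposition 6.3

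**Codes.** For $k\in[K]$, put $d_k=(2K^4)^k$ and $D_k=\sum_{1\le j<k}d_j$. Then $d_K=\sqrt n$ and $D_k+1\le d_k/K^4$. Choose maps
$$
c_k:\{\pm\}^{D_k}\to[K^2]^{d_k}
$$
such that the words assigned to distinct arguments agree in at most $2d_k/K^2$ positions.

Such maps exist by a random choice. By Hoeffding's inequality, two independent uniform words violate the condition with probability at most $e^{-2d_k/K^4}$. There are at most $4^{D_k}<e^{2d_k/K^4}$ pairs.

**The classes.** For each $k\in[K]$, $l\in[d_k]$ and $r\in[K^2]$, reserve a block $(k,l,r)$ of $n/d_k^2$ coordinates, and call $k$ its level. The blocks use $nK^2\sum_k1/d_k\le n$ coordinates in all.

Both classes are indexed by strings $s=(s^1,\dots,s^K)$ with $s^k\in\{\pm\}^{d_k}$. Write $s^{<k}=(s^1,\dots,s^{k-1})$. For every $k$ and $l$, set
$$
p_s=a_{s^k_l},\qquad q_s=b_{s^k_l}\qquad\text{on the block }\big(k,l,c_k(s^{<k})_l\big),
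$$
and set all other coordinates to zero. Thus the earlier levels determine the support at level $k$, and $s^k$ determines the values on it.

**Every level contributes to $G(P,Q)$.** We use the following consequence of Hölder's inequality:
$$
\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}.\tag{12}
$$
Choose $s$ one level at a time. Given $s^{<k}$, let $\xi$ be the sum of the $\epsilon_i$ on the block $(k,l,c_k(s^{<k})_l)$. Let $s^k_l$ be its sign, with ties broken arbitrarily.

Write $G(a_\pm,b_\pm)=\eta\pm\delta/2$. The block contributes $\eta\xi+\delta|\xi|/2$ to $\langle\epsilon,G(p_s,q_s)\rangle$. It was selected using only signs from earlier levels, so $\xi$ is conditionally a sum of $n/d_k^2$ independent signs. By (12), the expected contribution is at least $\delta\sqrt n/(4d_k)$. Summing over $l$ and $k$ gives
$$
\operatorname{Rad}(G(P,Q))\ge\tfrac14\delta K\sqrt n.
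$$

**The product class is small.** For $\sigma\in\{\pm\}^{D_k}$, let $\gamma^{k,\sigma}_l$ be $d_k/\sqrt n$ times the sum of the $\gamma_i$ on the block $(k,l,c_k(\sigma)_l)$. Each $\gamma^{k,\sigma}$ is a standard Gaussian vector in $\mathbb R^{d_k}$. Put
$$
A_k=\max_\sigma\Big|\frac1{d_k}\sum_l\gamma^{k,\sigma}_l\Big|,\qquad V=\max_{k,\sigma}\frac{\|\gamma^{k,\sigma}\|_2}{\sqrt{d_k}}.
$$
The Gaussian maximal inequality gives $\mathbb EA_k\le\sqrt{2(D_k+1)\log2/d_k}\le2/K^2$. Gaussian concentration gives $\Pr(V>1+u)\le\sum_k(2e^{-u^2/2})^{d_k}$, so $\mathbb EV\le C$.

Fix $s,s'$, and let $I_k$ be the set of positions at which $c_k(s^{<k})$ and $c_k(s'^{<k})$ agree. Level $k$ contributes
$$
\frac1{d_k}\sum_{l\in I_k}\gamma^{k,s^{<k}}_l\,a_{s^k_l}\,b_{s'^k_l}
$$
to $\langle\gamma,p_sq_{s'}\rangle/\sqrt n$. By Cauchy–Schwarz, its absolute value is at most $HV\sqrt{|I_k|/d_k}$. There are three kinds of level.

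- If $s$ and $s'$ agree through level $k$, then $I_k=[d_k]$ and all the products equal $a_+b_+$. The absolute contribution is at most $HA_k$.
- At the first level where they differ, it is at most $HV$.
- At every later level, $|I_k|\le2d_k/K^2$, so it is at most $\sqrt2HV/K$.

Hence
$$
\max_{s,s'}|\langle\gamma,p_sq_{s'}\rangle|\le H\sqrt n\Big(\sum_kA_k+(1+\sqrt2)V\Big),
$$
whose expectation is at most $CH\sqrt n$. ∎

## D Proof of Lemma 6.4

The law of $\xi$ is invariant under coordinate sign changes, and its coordinates are identically distributed. Jensen's inequality therefore gives
$$
\mathbb E\max_t\langle\xi,t\rangle\ge\mathbb E|\xi_1|\operatorname{Rad}(T).
$$
Since $\mathbb E\xi_1^2=\lambda$ and $\mathbb E\xi_1^4\le\lambda+3\lambda^2\le4\lambda^2$, the lower bound follows from (12).

For the upper bound, Jensen's inequality lets us replace the signs by Gaussians at a cost of $\sqrt{\pi/2}$. Let $N_j$ be the number of visits to $\omega_j$. Given the sample, the resulting expectation is
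$$
\mathbb E_\gamma\max_t\sum_j\sqrt{N_j}\,\gamma_jt_j\le\sqrt{\max_jN_j}\;\mathbb E\max_t\langle\gamma,t\rangle,
$$
by Fact 1 applied conditionally on $|\gamma|$. Finally,
$$
\mathbb E\max_jN_j\le\lambda+\Big(\sum_j\operatorname{Var}N_j\Big)^{1/2}\le\lambda+\sqrt{n\lambda}\le2\lambda.\qquad∎
$$

## E Proof of Proposition 6.5

Define random vectors indexed by $\theta=(p,q)\in P\times Q$:
$$
\xi_\theta=\epsilon_0\,G(p(X),q(Y)),\qquad\eta_\theta=24\big(\epsilon_1p(X)q(Y)+\epsilon_2Vp(X)+\epsilon_3Uq(Y)\big),
$$
where the signs and $X,Y,U,V$ are independent. It suffices to prove that
$$
\mathbb E\max_\theta(h_\theta+\xi_\theta)\le\mathbb E\max_\theta(h_\theta+\eta_\theta)\quad\text{for every deterministic }h.\tag{13}
$$
Indeed, in a sum of $m$ independent copies of $\xi$, we can then replace one summand at a time by a copy of $\eta$, conditioning on the others. Splitting the final maximum into three gives the proposition.

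Translate $h$ so that its maximum is $0$, attained at $\theta_0=(p_0,q_0)$. The function $\Phi(u)=\max_\theta(h_\theta+u_\theta)$ is convex and coordinatewise nondecreasing. Since $h\le0$, we have $2\Phi(u)\le\Phi(2u)$. If $u_{\theta_0}=0$, then also $\Phi(\pm u)\ge0$, and so
$$
\Phi(|u|)=\max\{\Phi(u),\Phi(-u)\}\le\Phi(u)+\Phi(-u)\le\tfrac12\big(\Phi(2u)+\Phi(-2u)\big).\tag{14}
$$

Put
$$
u^1_\theta=p(X)q(Y)-p_0(X)q_0(Y),\qquad u^2_\theta=p(X)-p_0(X),\qquad u^3_\theta=q(Y)-q_0(Y).
$$
Subtracting the centered variable $\xi_{\theta_0}$ from every coordinate does not change $\mathbb E\Phi(\xi)$. Hence (5), monotonicity and convexity give
$$
\mathbb E\Phi(\xi)\le\tfrac13\,\mathbb E\Big[\Phi(12|u^1|)+\Phi\big(12|q_0(Y)|\,|u^2|\big)+\Phi\big(12|p_0(X)|\,|u^3|\big)\Big].
$$

The vector $u^2$ depends only on $X$, so it is independent of $q_0(Y)$. By monotonicity and stochastic domination, replacing $|q_0(Y)|$ by $V$ can only increase the second term. Likewise we may replace $|p_0(X)|$ by $U$ in the third. Now (14) gives
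$$
\mathbb E\Phi(\xi)\le\tfrac13\,\mathbb E\big[\Phi(24\epsilon_1u^1)+\Phi(24\epsilon_2Vu^2)+\Phi(24\epsilon_3Uu^3)\big].
$$
By Jensen's inequality over the other two signs, each of the three expectations is at most $\mathbb E\Phi(\eta-\eta_{\theta_0}\mathbf 1)=\mathbb E\Phi(\eta)$. This proves (13). ∎

## F Proofs of the Corollaries

**Corollary 4.2.** The bound on $\kappa$ follows from $|\phi(a)|\le\operatorname{Lip}(\phi)|a|$ and the same estimate for $\psi$. The two listed cases clearly give functions of $ab$.

Conversely, suppose that $\phi(a)\psi(b)$ is a function of $ab$. Then
$$
\phi(a)\psi(b)=\phi(ab)\psi(1)=\phi(1)\psi(ab).
$$
The left side is not identically zero, so $\phi(1)\psi(1)\ne0$. Thus $\chi=\phi/\phi(1)=\psi/\psi(1)$ is continuous and multiplicative, with $\chi(1)=1$. It follows that $\chi(a)=a^\tau$ on $(0,\infty)$ for some real $\tau$. The bound $|\chi(a)|\le\operatorname{Lip}(\chi)\,a$ for all $a>0$ forces $\tau=1$. Since $\chi(-1)^2=1$, either $\chi(a)=a$ or $\chi(a)=|a|$. ∎

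**Corollary 4.4.** Let $G(a,b)=\phi(a)\psi(b)$. The class $\mathcal N_{\phi,\psi}$ contains $\pm\mathcal C\,G(P,Q)$ and lies in the convex hull of that set. Since $0\in G(P,Q)$,
$$
\mathcal C\,\mathcal R_m(G(P,Q))\le\mathcal R_m(\mathcal N_{\phi,\psi})\le2\mathcal C\,\mathcal R_m(G(P,Q)).
$$
Similarly, $\mathcal R_m(\mathcal N_{\mathrm{id},\mathrm{id}})=\mathcal C\,\mathcal R_m(PQ\cup-PQ)$. The upper bounds follow from Theorems 4.1 and 4.3.

For sharpness, take the examples in (7) and (10) with $a_\pm=b_\pm=\pm1$. Encode the inputs as the vectors $(p(x))_{p\in P}$ and $(q(y))_{q\in Q}$. This preserves independence and turns the members of the two classes into coordinate functionals. Enlarge each class to all linear functionals with weights in the unit $\ell_1$ ball. By bilinearity, $\mathcal R_m(PQ\cup-PQ)$ is unchanged, while $\mathcal R_m(G(P,Q))$ can only increase. ∎

**Corollary 4.5.** The gate $G(a,b)=\phi(a)b$ is in case (c) of Theorem 4.1. For the upper bound, take $P=T$ and let $Q$ consist of the vectors $(f(v_i))_{i\le m}$ with $f$ in the dual unit ball.

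For the lower bound, singletons $T$ and scalar $v_i$ give $L\ge\sup_{a\ne0}|\phi(a)/a|>0$, so we may assume that $m$ is large. Use Proposition 6.3 with the largest $K$ such that $n\le m$, and pad with zeros. Take $T=P$ and $v_i=(q_i)_{q\in Q}\in\ell_\infty(Q)$. The left expectation is at least $\delta K\sqrt n/4$, after normalizing $G$. The right expectation is $\mathbb E\max_{p,q}|\langle\epsilon,pq\rangle|\le CH\sqrt n$. Since $K\ge c\Lambda(m)$, the claim follows. ∎
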